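# On the Capacity and the Rate of Convergence of Sigmoid Network Estimators with Unrestricted Weights

Claude

*Autonomous unpublished manuscript*

We study feedforward networks with one hidden layer of $H$ sigmoid neurons and $W$ real weights, none of which is bounded. On $n$ arbitrary points of a cube, perturbed by Gaussian noise of size $\sigma$, we prove that these networks realize with high probability at most $(nW/\sigma)^{CW}$ classifications. This holds in every input dimension and is sharp up to the absolute constant $C$. For real inputs, the available capacity bound was of order $W^2H^2$. As a consequence, the least squares estimator of a nonlinear autoregression with unknown lags attains the classical optimal rates up to logarithms, for fully connected and for blocked networks. It needs no weight constraint, no penalty, and no assumption that a best network exists.

## 1 Introduction

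Consider a time series $Y_t=(y_t^1,\dots,y_t^d)$ generated by

$$y_t^i=g_i(y^1_{t-l_{i1}},\dots,y^d_{t-l_{id}})+\sigma Z_t^i,\qquad i=1,\dots,d,\tag{1.1}$$

with unknown functions $g_i$ and unknown lags $l_{ij}\in\{1,\dots,A\}$. For additive $g_i$, Sarishvili, Andersson, Franke, and Kroisandt (2006) estimate both by fitting a blocked sigmoid network by least squares. Their consistency proof fixes the width, works on a compact set of weights, and assumes a unique best network. Least squares training imposes no such bound on the weights, and a best network need not exist. We ask whether the unrestricted fit still behaves like a model with $W$ parameters.

Known positive answers restrict the weights or the inputs. Barron (1994) and Braun, Kohler, Langer, and Walk (2021) obtain a complexity nearly linear in the width under bounds on the weights. Bartlett and Williamson (1996) allow all weights but need bounded integer inputs, for which the network is a rational function of the exponentiated weights. Li, Reichman, Williams, and Wu (2026) use this substitution for Boolean inputs, and Lezeau and Lotz (2026) use its counterpart for rational weights. For real inputs and arbitrary weights, the best bound known to us is the Vapnik–Chervonenkis (VC) dimension $O(W^2H^2)$ of Karpinski and Macintyre (1997). With $H$ neurons and $N$ observations, it gives an estimation error of order $H^4/N$ in place of $H/N$.

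We remove this gap for noisy inputs. The difficulty is that neurons with huge weights can cancel to arbitrary accuracy, so that neither the inputs nor the weights can simply be rounded.

## 2 Neural Networks with Unrestricted Weights

A *network* is a function

$$f(x)=\beta_0+\sum_{j=1}^H\beta_j\phi(w_j\cdot x+b_j),\qquad \phi(u)=\frac{e^u-1}{e^u+1},$$

on $\mathbb R^d$, with $W=(d+2)H+1$ arbitrary real weights. The logistic and tanh activations give the same class. A network is *blocked* if each $w_j$ has only one nonzero coordinate. Outside section 3, $C$ and $c$ denote positive absolute constants.

**Theorem 1.** *Let $0<\varepsilon<1$. There is a grid of cubes, called cells, of side at least $(\varepsilon/W)^C$ that covers $[-1/\varepsilon,1/\varepsilon]^d$, and a rule that, given a network $f$ and a level $t\in\mathbb R$, labels some cells with $+$ or $-$, such that:*

*(a) Throughout a labelled cell, $f-t$ has the sign of the label.*

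*(b) Unless $f\equiv t$, the unlabelled cells fill at most a fraction $\varepsilon$ of any axis-parallel box in $[-1/\varepsilon,1/\varepsilon]^d$ whose sides are at least $\varepsilon$.*

*(c) On any $n$ pairs of a cell and a level, the rule has at most $(nW/\varepsilon)^{CW}$ joint outcomes as $f$ ranges over all networks.*

The proof is given in section 4. We first draw the consequences.

**Theorem 2.** *Let $a_1,\dots,a_n\in[-1,1]^d$, $0<\sigma\le1$, and $X_i=a_i+\sigma Z_i$ with independent standard Gaussian vectors $Z_i$. Let $\mathcal N$ be the number of vectors $(\operatorname{sign}f(X_i))_{i\le n}$ produced by networks. With probability at least $1-1/n$,*

$$\log\mathcal N\le CW\log(nW/\sigma).$$

*If $H\ge2$ and $n\ge W^2$, then $\log\mathcal N\ge cW\log n$ almost surely.*

**Proof.** Apply theorem 1 with $t=0$ and $\varepsilon=\sigma/(100dn)$, counting points outside the grid as unlabelled. A standard Gaussian variable is uniform on $[-R,R]$, where $R^2$ is $\chi^2_3$-distributed. So the law of $X_i$ is a mixture of uniform laws on boxes. By (b), a fixed $f\not\equiv0$ leaves $X_i$ unlabelled with probability at most $1/(2n)$.

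Let $\Pi$ be the bound in (c) for $2n$ pairs, and draw an independent copy $(X_i')$ of the sample. If some $f\not\equiv0$ leaves at least $k$ of the $X_i$ unlabelled, it labels all $X_i'$ with conditional probability at least $1/2$. Swapping each pair $X_i,X_i'$ at random shows that such an $f$ exists with probability at most $2\Pi2^{-k}$. Take $k=\lceil\log_2(2n\Pi)\rceil$. When no such $f$ exists, $\mathcal N\le1+\Pi3^k$.

The lower bound is the construction of Baum (1988). The points are in general position, so two steep neurons cut out a slab containing any $d$ given points and no others. Hence $\mathcal N\ge\binom{n}{d\lfloor H/2\rfloor}$. ∎

**Remark 1.** For $H\ge2$ and $n\ge W^2/\sigma$, the exact order of $\log\mathcal N$ is therefore $W\log n$. Also, with high probability, a sample of more than $CW\log(W/\sigma)$ perturbed points is not shattered. We do not bound the VC dimension for unperturbed points.

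Let $T_B$ denote truncation to $[-B,B]$.

**Corollary 1.** *Let $B\ge1$ and $0<\varepsilon<1$. There are at most $(WB/\varepsilon)^{CdW}$ pairs of functions $-B\le\underline f\le\overline f\le B$ on $[-B,B]^d$, each with mean difference at most $\varepsilon$, such that every truncated network $T_Bf$ lies between the members of one pair.*

**Proof.** Use theorem 1 with accuracy $(\varepsilon/6B)^2$, for all cells and all levels in $(\varepsilon/4)\mathbb Z\cap[-B,B]$. On a cell, let $\underline f$ be the largest level labelled $+$ and $\overline f$ the smallest level labelled $-$, with default values $-B$ and $B$. By (b), their difference exceeds $\varepsilon/2$ on at most a fraction $\varepsilon/4B$ of the cube. The count follows from (c). ∎

## 3 Estimators for the Lag-Dependent Model

Fix a coordinate $i$, and write $g=g_i$, $L_0=(l_{i1},\dots,l_{id})$, and $Y_{t-L}=(y^1_{t-l_1},\dots,y^d_{t-l_d})$. Let $\mathcal G$ be any nonempty set of networks with $H\le N$ neurons, for instance all of them or all blocked ones. Let $(\hat L,\hat f)$ be any measurable choice that minimizes

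$$D_N(L,f)=\frac1N\sum_{t=1}^N\big(y_t^i-f(Y_{t-L})\big)^2$$

over $\{1,\dots,A\}^d\times\mathcal G$ up to an error $1/N$. The estimator is $T_B\hat f(Y_{t-\hat L})$ with $B=\log N$. The truncation takes place only after the fit.

**Assumption 1.** *The functions $g_1,\dots,g_d$ are bounded and measurable, $\sigma>0$, the innovations $Z_t^i$ are independent standard Gaussian variables, and $Y_t$ is stationary.*

Let $P$ be the law of $X_t=(Y_{t-1},\dots,Y_{t-A})$. We regard the estimator $\hat g$ and the true function $g$ as functions of $X_t$. In this section, constants may depend on the model but not on $N$, $H$, or $\mathcal G$.

### 3.1 Rate of Convergence of the Network Estimator.

**Theorem 3.** *Under assumption 1, with probability at least $1-C/N$,*

$$\|\hat g-g\|_{L^2(P)}^2\le C\inf_{f\in\mathcal G}\ \sup_{[-B,B]^d}|f-g|^2+C\,\frac{H\log^3N}{N}.\tag{3.1}$$

**Proof.** The $A$-step transition density of $X_t$ lies between positive multiples of two fixed Gaussian densities. So does the density of $P$, and the chain is uniformly ergodic. Let $P_N$ be the empirical measure. Bernstein's inequality for such chains (Paulin, 2015) gives, for $0\le h\le b$ and $u\ge1$, with probability at least $1-2e^{-u}$,

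$$|P_Nh-Ph|\le\tfrac12Ph+Cbu/N.\tag{3.2}$$

For any $h$, the Gaussian exponential martingale gives, with probability at least $1-e^{-u}$,

$$\frac1N\sum_t\sigma Z_t^ih(X_t)\le\tfrac18P_Nh^2+4\sigma^2u/N.\tag{3.3}$$

For each lag vector take the pairs of corollary 1 with $\varepsilon=N^{-2}$, extended by $\mp B$ outside the cube. Then $P(\overline f-\underline f)\le C/N$. Fix $f^*\in\mathcal G$, used with lag $L_0$, and put $u=CH\log N$. With probability $1-C/N$, all observations lie in $[-B,B]$, equation 3.2 holds for every $\overline f-\underline f$ and $(\underline f-g)^2$, and equation 3.3 holds for every $\underline f-g$ and for $g-f^*$.

On this event truncation does not increase $D_N$, so

$$P_N(\hat g-g)^2\le P_N(f^*-g)^2+\frac2N\sum_t\sigma Z_t^i(\hat g-f^*)(X_t)+\frac1N.$$

Replacing $\hat g$ by the lower member of its pair costs at most $CB\,P_N(\overline f-\underline f)\le CB^2u/N$. Equation 3.3 then gives $P_N(\underline f-g)^2\le2P_N(f^*-g)^2+CB^2u/N$, and equation 3.2 finishes the proof. ∎

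**Corollary 2.** *Suppose also that $g$ has bounded derivatives up to order $s$. For suitable $H$, the bound in equation 3.1 is $CN^{-2s/(2s+d)}\log^{d+3}N$ when $\mathcal G$ consists of all networks. If $g$ is additive and $\mathcal G$ consists of all blocked networks, it is $CN^{-2s/(2s+1)}\log^4N$.*

**Proof.** By Jackson's theorem, a polynomial of degree $k$ in each variable approximates $g$ on $[-B,B]^d$ within $C(B/k)^s$. Such a polynomial is a uniform limit on the cube of networks with $(k+1)^d$ neurons, obtained as difference quotients in $w$ at $w=0$ (Mhaskar, 1996). Take $k=\lceil BN^{1/(2s+d)}\rceil$. In the additive case, apply the argument with $d=1$ to each block. ∎

These exponents are the optimal ones for regression (Stone, 1982, 1985).

### 3.2 Consistency of the Lag Estimator.

**Assumption 2.** *The function $g$ does not agree almost everywhere with a function of $d-1$ of its arguments.*

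**Corollary 3.** *Under assumptions 1 and 2, if the bound in equation 3.1 tends to zero, then $\Pr(\hat L\ne L_0)=O(1/N)$.*

**Proof.** For $L\ne L_0$, the vector $Y_{t-L}$ omits an argument of $g$. Since $P$ has a positive density, $g$ has positive distance from the closed subspace of functions of $Y_{t-L}$. There are finitely many $L$. ∎

## 4 Proof of Theorem 1

The notation of this section is independent of section 3. Put $\kappa(u)=1/(e^{-u}-1)$. Then

$$\phi(u)=2\kappa(u)-4\kappa(2u)-1,\qquad\kappa(-u)=-1-\kappa(u),\qquad\kappa(u)=\sum_{k\ge1}e^{ku}\quad(u<0).$$

From now on, $H$ bounds the number of terms $\kappa(w_j\cdot x+b_j)$ in a network. We increase it so that it exceeds a large absolute constant, and put

$$D=H^3,\quad U=H^{100},\quad V=U^2,\quad M=V^{20},\quad K=MH^2/U,\quad L=M^2.$$

Note that $\log M=O(\log H)$.

We shall replace a network locally by a polynomial plus a short exponential sum, with an error that is small relative to the network itself. Terms near their transition are described by their poles, and the others by exponentials. The main point is that these two parts cannot cancel. Poles were used for the qualitative identification of neurons by Fefferman (1994).

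### 4.1 Exponential Sums.

The first lemma is the interpolation method of Turán (1984). We write $\nu(\psi)=\int\psi\,d\nu$.

**Lemma 1.** *Let $\nu$ be a complex measure on $\mathbb C$ with at most $n$ atoms, and let $A\ge2$. Let $S$ be a set of atoms in $|z|\le A$, at distance at least $2/A$ from the others. If $\psi$ is holomorphic and $|\psi|\le1$ on the closed $1/A$-neighborhood $\Omega$ of $S$, then*

$$|\nu(1_S\psi)|\le A^{Cn}\max_{0\le l<n}|\nu(z^l)|.$$

**Proof.** Let $Q(z)=\prod(z-z_j)$, taken over the atoms. The polynomial

$$\frac1{2\pi i}\oint_{\partial\Omega}\psi(t)\frac{Q(t)-Q(z)}{(t-z)Q(t)}\,dt$$

has degree less than $n$ and equals $1_S\psi$ at the atoms. Its coefficients are at most $A^{Cn}$, because $(1+|z_j|)/|t-z_j|\le4A^2$ on $\partial\Omega$. ∎

A function $F$ on $\mathbb R$ has *order $n$* if $\prod_{l\le n}(\partial-\lambda_l)F=0$ for some real $\lambda_1\le\dots\le\lambda_n$. By Rolle's theorem, a real $F\not\equiv0$ of order $n$ has fewer than $n$ zeros. Part (b) below is the Bernstein inequality of Borwein and Erdélyi (1996), extended by continuity to repeated exponents. The other parts are elementary relatives of their inequalities and of those of Nazarov (1993).

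**Lemma 2.** *Let $F$ have order $n$.*

*(a) $|F(s)|\le n\max_{1\le|k|\le n}|F(s+kt)|$ for all $s,t$.*

*(b) $|F'(s)|\le(2n/a)\sup_{[s-a,s+a]}|F|$.*

*(c) Let $\delta\le c/n^3$. If $|F|\le1$ on a set meeting every subinterval of $[-a,a]$ of length $\delta a$, then $|F|\le1+Cn^2\delta$ on $[-a/2,a/2]$.*

*(d) Let $F\not\equiv0$ be real and $\theta>0$. One can delete at most $3n^2$ points so that, on each remaining interval longer than $2n^2/\theta$, $F\ne0$ and $|F'/F-\lambda_l|\le\theta$ for one fixed $l$.*

**Proof.** Taking real parts of unimodular multiples, we may assume that $F$ is real. With $\sigma_k$ the elementary symmetric functions of the numbers $e^{\lambda_lt}$,

$$\sum_{k=0}^n(-1)^k\sigma_kF(s+(n-k)t)=0.\tag{4.1}$$

Solving for the term with the largest $\sigma_k$ gives (a).

In (c), the set where $|F|>1$ has measure at most $(2n+1)\delta a$ in $[-a,a]$. For $|s|\le3a/4$, some $t\in(0,a/4n)$ keeps all points in (a) outside this set. Thus $|F(s)|\le n$, and (b) completes the proof.

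For (d), delete the zeros of $F$ and of those $F'-(\lambda_l\pm\theta)F$ that do not vanish identically. If the assertion fails on a remaining interval, each $F'/F-\lambda_l$ has a fixed sign and modulus above $\theta$ there. Take $t=2n/\theta$. Now $\sigma_k$ lies between $1$ and $2^n$ times $e^{t(\lambda_n+\dots+\lambda_{n-k+1})}$. Hence one term of equation 4.1 is at least $e^{2n}2^{-n}>n$ times each of the others, which is impossible. ∎

**Lemma 3.** *If $F$ is a sum of $H$ periodic functions with periods at most $a/2H$, then $|F(s)|\le(2+|s-s_0|/a)^{CH^2}\sup_{[s_0-a,s_0+a]}|F|$.*

**Proof.** For $a'\ge a$, choose multiples of the periods in $[a'/2H,a'/H]$. The product of the corresponding difference operators annihilates $F$. So the supremum grows by at most a factor $2^H$ when the radius grows from $a'$ to $a'(1+1/2H)$. Iterate. ∎

The next lemma separates overlapping arithmetic progressions with only a polynomial loss.

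**Lemma 4.** *Let $t_1,\dots,t_H>0$, $t_*=\min t_j$, $B_j\in\mathbb C$, and $a_j\in\mathbb R$. Let $\psi$ vanish outside a closed interval $I\subset(0,M^2t_*]$ of length at most $H^{-25}t_*$. Let $E_j(\rho,s)=e^{-a_js\rho}$ for all $j$, or $E_j(\rho,s)=e^{-a_j/\rho}$ for all $j$. For an integer $k\ge H^{60}$, put*

$$X_k(\rho)=\sum_jB_j\psi(kt_j)E_j(\rho,kt_j),\qquad Z(\rho)=\sum_j\sum_{l\ge1}B_j\psi(lt_j/\rho)E_j(\rho,lt_j/\rho).$$

*Call $\rho$ free if $|\rho-1|\le H^{-10}$ and $\rho I$ contains no multiple of any $t_j$ with $kt_j>\max I$. Then $|X_k(\rho)|\le H^3\sup_{\rm free}|Z|$ for $|\rho-1|\le H^{-10}/3$.*

**Proof.** Put $Y_u=\sum_{n\ge1}X_{kun}$. By Möbius inversion, $X_k$ is a combination of the $Y_u$ with coefficients $0,\pm1$. The interval $I$ contains at most one multiple of each $t_j$. So $Y_u$ has order $H$ as a function of $\rho$ or $1/\rho$, and it vanishes unless $ku$ divides one of at most $H$ integers not exceeding $M^2$. By the divisor bound $n^{o(1)}$, at most $H^2$ values of $u$ matter.

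Fix one of them. Let $x$ be the midpoint of $I$, and put $P=ku$, $\alpha_j=x/(Pt_j)$, and $\theta=H^{-25}$. Say that $j$ *spoils* a prime $p$ with $|p/P-1|\le H^{-10}$ if $|p\alpha_j-l|\le\theta$ for an integer $l$ not divisible by $p$. If $p$ is unspoiled and $\rho=p/P$, then $lt_j\in\rho I$ forces $p\mid l$. Hence $\rho$ is free and $Z(\rho)=Y_u(\rho)$.

By lemma 2(c), it suffices to find an unspoiled prime in every subinterval of length $H^{-15}P$. This length is at least $P^{3/4}$, and the prime number theorem holds in such intervals (Ingham, 1937). If all their primes are spoiled, one $j$ therefore spoils at least $H^{-17}P$ of them.

We now argue as in Vinogradov's lemma. Two of these primes differ by some $q\le2H^2$, so $\epsilon=q\alpha_j-a$ has modulus at most $2\theta$ for an integer $a$. Each of the primes satisfies $|p\epsilon-(ql-pa)|\le q\theta$. If $P|\epsilon|\le1/4$, this gives $ql=pa$ and $p\mid l$, a contradiction. Otherwise, the number of integers $p$ in the subinterval with $p\epsilon$ within $q\theta$ of $\mathbb Z$ is at most

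$$(P|\epsilon|+2)\,4q\theta/|\epsilon|\le36q\theta P<H^{-17}P,$$

again a contradiction. ∎

### 4.2 Sums of Combs.

A comb is a measure on an arithmetic progression with geometric weights. We show that the windowed Fourier transform of a sum of widely spaced combs cannot concentrate on the lattices dual to more narrowly spaced ones. Put $p_m(\lambda)=\lambda^me^{-|\lambda|}/m!$ for integers $m$.

**Lemma 5.** *Let $U_0\in[U,2U]$, $\eta\in[H^{-3}/10,2H^{-3}]$, and $\mathcal M=[m_1-MH^{-5},m_1+MH^{-5}]\subset[M,2M]$. Let $\mathcal T$ be a union of lattices $h\mathbb Z$ with $h\ge2\pi/(U_0-\frac12)$. Let*

$$\mu=\sum_j\beta_j\sum_{k\in\mathcal K_j}e^{-a_jk|\gamma_j|}\delta_{k\gamma_j},\qquad\mathcal K_j\subset\mathbb N,$$

*be supported in $[-20M,20M]$, where $a_j,\gamma_j$ are real, $|\gamma_j|\ge H^{96}$, and $(1+a_j)|\gamma_j|\ge U_0+1$. Suppose that there are at most $H$ combs and lattices in total, and that each $\mathcal K_j$ contains all or none of the $k$ with $k|\gamma_j|\in\mathcal M$. Then $\Theta(m,y)=\mu(p_me^{iy\lambda})$ cannot have both of the following properties:*

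*(i) $|\Theta(m,y)|\le e^{2H^2-M\operatorname{dist}(y,\mathcal T)^2/4}+e^{-H^4}$ for all $m\in\mathcal M$ and $|y|\le\eta$.*

*(ii) $|\Theta(m,y)|\ge e^{-2H^2}$ for some $|m-m_1|\le H$ and $|y|\le\eta$.*

**Proof.** Suppose that both hold.

*Step 1: Normalization.* Put $y_1=\eta/2$, $Y=\eta/20$, and $\Xi=MH^{-9}$. By lemma 3, $|\Theta|\le(2+|y-y_1|/Y)^{CH^2}$ on $\mathcal M\times\mathbb R$. The same lemma gives $|\Theta|\ge e^{-CH^2}$ at a point with $|m-m_1|\le H$ and $|y-y_1|\le Y$. Let $(m_0,y_0)\in\mathcal M\times\mathbb R$ maximize

$$|\Theta(m,y)|\,(1+|y-y_1|/Y)^{-D}e^{-|m-m_1|/\Xi}.$$

The maximum exceeds $e^{-D}$, so $|y_0-y_1|\le4Y$ and $|m_0-m_1|\le2D\Xi$. Divide $\mu$ by $\Theta(m_0,y_0)$, which enlarges it by at most $e^D$.

Put $\omega(y)=(1+|y-y_0|/Y)^D$. For $|m-m_0|\le\Xi$ we now have

$$|\Theta|\le3\omega\ \text{ everywhere},\qquad|\Theta|\le e^{-D}\ \text{ if }|y|\le\eta,\ \operatorname{dist}(y,\mathcal T)\ge H^2/\sqrt M.\tag{4.2}$$

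For $|y|\ge\eta$ we have $|y-y_0|\ge6Y$, so the growth bound above makes the integral of $|\Theta|/\omega$ over this range at most $2^{-D}$. Counting the points of $\mathcal T$ in $[-2\eta,2\eta]$ then gives $\int|\Theta|/\omega\,dy\le UH^2/\sqrt M$.

Say that $\chi$ has *scale $\ell$* if $|\chi^{(l)}|\le\ell^{-l}$ for $0\le l\le2D$. A *packet* of scale $\ell$ is a compactly supported function $\chi e^{iy_0\lambda}$ with such a $\chi$. Reciprocal scales add under multiplication. Convolving indicators with $30D$ uniform densities of width $2\ell$ gives cutoffs and partitions of unity with transition zones of length $60D\ell$ and with these bounds up to order $30D$.

Write $\hat\psi(y)=\int\psi e^{-iy\lambda}d\lambda$. A packet of scale $H^7/2$, supported in an interval of length $b$, has $|\hat\psi|\omega\le3b$. By Fourier inversion,

$$|\mu(\psi p_m)|\le bUH^2/\sqrt M\qquad(|m-m_0|\le\Xi).\tag{4.3}$$

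For complex $|\lambda-m|\le H^2\sqrt M$, the function $p_m$ continues analytically as $(1+o(1))(2\pi m)^{-1/2}e^{-(\lambda-m)^2/2m}$. We bound the derivatives of $p_m^{\pm1}$ by Cauchy's estimate. Applying equation 4.3 to $\psi/p_m$, with $m$ next to the support, gives $|\mu(\psi)|\le UH^{18}$ for packets of scale $H^7$ and length at most $H^{15}$ within $\Xi/2$ of $m_0$.

*Step 2: Separation in $\lambda$.* In steps 2 and 3, only combs with $\gamma_j>0$ that are present in $\mathcal M$ occur. Call a packet *short* if its length is at most $H^{14}$ and it lies within $\Xi/3$ of $m_0$. Let $\psi$ be short and of scale $H^8$. Use the first form of lemma 4 with $t_j=\gamma_j$ and $B_j=\beta_j$. Then $Z(\rho)=\mu(\psi(\cdot/\rho))$, and step 1 applies to $\psi(\cdot/\rho)$. With lemma 2(b), we get for $k\ge M/3V$ and $l\ge1$

$$|X_k(1)|\le UH^{21},\qquad|X_k^{(l)}(1)|\le(6lH^{11})^lUH^{21}.\tag{4.4}$$

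Choose $U_1$ within $1/4$ of $U_0$ and $V_1\in[V,2V]$, both at distance at least $1/(10H)$ from all $\gamma_j$. Split $\mu$ into $\mu_1,\mu_2,\mu_3$ according to $\gamma_j<U_1$, $U_1<\gamma_j<V_1$, and $\gamma_j>V_1$. The $\gamma_j$ that contribute to one $X_k$ differ by at most $3VH^{14}/M$, so they belong to one class. Thus $\mu_1(\psi)$ and $\mu_2(\psi)$ are sums of at most $H$ numbers $X_k(1)$. It follows that all three $|\mu_i(\psi)|$ are at most $UH^{23}$.

In the first class, $a_j\gamma_j\ge3/4$. The identity $\prod_j(1+\partial/(a_jk\gamma_j))X_k=0$ and equation 4.4 give $|\mu_1(\psi)|\le M^{-1/2}$.

In the second class we freeze the geometric weights. For $|\xi-m_0|\le\Xi/4$, put

$$\mu^\xi=\sum_{U_1<\gamma_j<V_1}\beta_je^{-a_j\xi}\sum_{k\in\mathbb Z}\delta_{k\gamma_j}.$$

Let $\psi$ be short, of scale $H^9$, and within $M^{2/3}$ of $\xi$. At $\lambda=k\gamma_j$, expand

$$e^{-a_j\xi}=\sum_{l\ge0}\frac{(\xi/\lambda-1)^l}{l!}(-a_j\lambda)^le^{-a_j\lambda}.$$

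The $l$th term contributes $M^{-l/4}X_k^{(l)}(1)/l!$, computed for the packet $\psi\cdot(M^{1/4}(\xi/\lambda-1))^l$. This packet has scale $H^8$ for every $l$, by Cauchy's estimate. Hence $|\mu_2(\psi)-\mu^\xi(\psi)|\le M^{-1/5}$.

Now let $\psi$ be any packet of scale $H^{10}$ and length $b\ge V$ within $M^{2/3}$ of $\xi$. Cut it into short packets of scale $H^9$ with bounded overlap. Only $CHb/V$ of them meet the support of $\mu_3$. Therefore

$$|\mu(\psi)-\mu^\xi(\psi)|\le CbM^{-1/5}+CbUH^{24}/V\le bH^{-70}.\tag{4.5}$$

*Step 3: Separation in $y$.* Let $\chi$ be a cutoff of scale $M^{0.45}$ that equals $1$ within $H\sqrt M$ of $m_0$ and vanishes beyond twice this distance. For $|\rho-1|\le H^{-10}$, put

$$\psi_1=\chi p_{m_0}e^{iy_0\lambda},\qquad\psi_\rho(\lambda)=\rho\psi_1(\rho\lambda),\qquad\xi=m_0/\rho.$$

Equation 4.5 applies to $\sqrt M\psi_\rho/2$ and gives $|\mu(\psi_\rho)-\mu^\xi(\psi_\rho)|\le CH^{-69}$.

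For $m=\lfloor\xi\rfloor$, the Fourier transform of $\psi_\rho/p_m$ is at most $e^{CH^2}\min\{1,(M^{0.39}|y-\rho y_0|)^{-2D}\}$. So equation 4.2 gives

$$|\mu(\psi_\rho)|\le e^{-H^2}\qquad\text{if }\operatorname{dist}(\rho y_0,\mathcal T)\ge M^{-0.1}.\tag{4.6}$$

Let $\zeta$ be a cutoff that equals $1$ within $M^{-0.1}$ of $y_0$ and is supported in $I=[y_0-2M^{-0.1},y_0+2M^{-0.1}]$. Put $\Psi=\zeta\hat\psi_1$, and let $r$ have Fourier transform $\hat\psi_1-\Psi$.

We check that $r$ is negligible. The function $\sqrt M\chi p_{m_0}$ obeys the bounds of scale $M^{0.4}$ up to order $30D$. Hence the derivatives of $e^{im_0y}\hat r$ up to order $D$ are at most $M^D(M^{0.39}|y-y_0|)^{-30D}$, and they vanish for $|y-y_0|\le M^{-0.1}$. So the derivatives of $re^{-iy_0\lambda}$ up to order $2D$ are at most $M^{-6D}(1+|\lambda-m_0|)^{-D}$. By step 2 and lemma 3, translating a short packet of scale $H^9$ at $\xi$ by $s$ gives it a $\mu^\xi$-integral of at most $(2+|s|)^{CH^2}$. Cutting $\rho r(\rho\lambda)$ into such translates bounds its $\mu^\xi$-integral by $e^{-H^2}$.

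Up to this error, Poisson summation shows that $\mu^\xi(\psi_\rho)$ equals

$$Z(\rho)=\sum_{U_1<\gamma_j<V_1}\frac{\beta_j}{\gamma_j}e^{-a_jm_0/\rho}\sum_{l\ge1}\Psi\Big(\frac{2\pi l}{\gamma_j\rho}\Big).$$

Use the second form of lemma 4 with the spacings $2\pi/\gamma_j$, and add the spacings $h$ of $\mathcal T$ with coefficient zero. If $2\pi k/\gamma_j\in I$, then $k\ge H^{60}$. Moreover $kh>\max I$, because $h\ge(1+1/(8U))\,2\pi/\gamma_j$. Thus equation 4.6 holds for every free $\rho$, and $|Z(\rho)|\le H^{-68}$ there. Since $Z(1)$ is a sum of at most $H$ numbers $X_k(1)$, we obtain $|\mu(\psi_1)|\le H^{-60}$.

*Step 4: The remaining atoms.* Reflecting and conjugating $\mu$ leaves $|\Theta|$ unchanged, so the same bound holds for the cutoff around $-m_0$. On the rest of the line, $|\lambda|\ge m_0+H\sqrt M$ or $|\lambda|\le m_0-H\sqrt M$. Take $m=m_0\pm\lceil H\sqrt M\rceil$, respectively. The ratio $p_{m_0}/p_m=\lambda^{m_0-m}m!/m_0!$ is at most $e^{-H^2/5}$ on a complex $\sqrt M$-neighborhood of the region. By equation 4.3, these regions contribute at most $M^2e^{-H^2/5}$. Altogether $|\Theta(m_0,y_0)|<1$, a contradiction. ∎

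### 4.3 Poles and Exponentials Do Not Cancel.

Consider a real function of one variable,

$$\varphi(s)=\beta_0+\sum_{j\le H}\beta_j\kappa(\gamma_js-b_j),\qquad b_j>0,\quad\gamma_j\ne0.$$

Put $c_j=b_j/\gamma_j$ and $h_j=2\pi/|\gamma_j|$. Let $U_0\in[U,2U]$ have distance at least $1$ from all $b_j$. Define

$$\nu_R=\sum_{b_j<U_0}\frac{\beta_j}{\gamma_j}\sum_{|k|\le1000U}\delta_{c_j+ikh_j},\qquad\nu_G=\sum_{b_j>U_0}\beta_j\sum_{k=1}^Ke^{-kb_j}\delta_{k\gamma_j},$$

and $R(s)=\nu_R(1/(z-s))$, $G(s)=\nu_G(e^{zs})$. Without the restrictions on $k$, the derivatives of $R+G$ at $0$ would equal those of $\varphi$.

In each measure, we regard all listed points as atoms, even if their mass is zero. Link $z$ and $z'$ when $|z-z'|\le M^{-2}\max(|z|,|z'|)$, and call the connected components *groups*. A group $g$ contains at most one atom from each $j$ and has relative diameter at most $2HM^{-2}$. Choose an atom $z_g\in g$, and put

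$$A_g=\max_{0\le l<H}|\nu(1_g(z/z_g)^l)|.$$

Lemma 1 gives

$$|\nu(1_g\psi)|\le e^{H^2}A_g\sup\{|\psi(z)|:|z/z_g-1|\le M^{-3/2}\}\tag{4.7}$$

for $\psi$ holomorphic on this disc. If $\nu$ is restricted to a union of groups that includes $g$ and has at most $n$ atoms, it also gives

$$A_g|z_g|^m\le M^{Cn}\max_{0\le l<n}|\nu(z^{m+l})|\,|z_g|^{-l}\qquad(0\le m\le3M).\tag{4.8}$$

Equation 4.8 remains true with $(z-iy)^{-1}$ and $(z_g-iy)^{-1}$ in place of $z$ and $z_g$, provided that all atoms have modulus at least $2|y|$.

Let $\Gamma>0$ be such that no group of $\nu_G$ straddles $\pm\Gamma$, and let $G_\Gamma$ be the part of $G$ with $|z|\le\Gamma$. Define $\mathcal A(m)$ as the largest of the *terms* $A_g|z_g|^{-m-1}$ for the groups of $R$ and $A_g|z_g|^m/m!$ for the groups of $G_\Gamma$. Write $F_m(s)=F^{(m)}(s)/m!$ for Taylor coefficients.

**Lemma 6.** *There is an integer $m\in[M,2M]$ with $|(R+G_\Gamma)_m(0)|\ge e^{-M}\mathcal A(m)$.*

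**Proof.** Suppose not. The function $\log(m!\,\mathcal A(m))$ is convex in the real variable $m$. On $[M,2M]$, its slope is always within $C\log M$ of some $\log|\gamma_j|$ or $-\log|c_j|$. So the slope varies by at most $0.01$ on some interval of length $T=M/H^2$. Rescale $s$ so that $|(\log\mathcal A)'|\le0.02$ there.

Keep the groups of $R$ with $|z_g|\in[1/2,2]$ and those of $G_\Gamma$ with $|z_g|\in[M/4,8M]$, and call the results $\tilde R$ and $\tilde G$. By comparison of slopes, every other term is at most $e^{-T/6}\mathcal A(m)$ on the middle half of the interval. There, equation 4.7 gives $|(\tilde R+\tilde G)_m(0)|\le e^{-T/7}\mathcal A(m)$. Put

$$B_a(m)=\max_{g\text{ in }\tilde R}\ \max_{|y|\le a}A_g|z_g-iy|^{-m-1}.$$

Equation 4.8 for $\tilde G$, with $n\le HK$, gives $\mathcal A(m)\le e^{T/100}B_0(m)$ on the middle quarter. For such $m$ and all $l\ge0$,

$$|(\tilde R+\tilde G)_{m+l}(0)|\le e^{-T/8}27^l\mathcal A(m).$$

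For $l\le T/8$ this follows from the bound on the middle half. For larger $l$, use the bound $e^{2H^2}9^l\mathcal A(m)$ from equation 4.7. Summing the Taylor series, we obtain

$$|(\tilde R+\tilde G)_m(iy)|\le e^{-T/10}B_0(m)\qquad(|y|\le H^{-3}).\tag{4.9}$$

Choose $\eta\in[H^{-3}/4,H^{-3}/2]$ at distance at least $U^{-2}$ from all $|\operatorname{Im}z_g|$. Every comb in $\tilde G$ has $K|\gamma_j|\ge M/5$, so lemma 3 applies to $y\mapsto\tilde G_m(iy)$. Combine it with equations 4.7 and 4.9, and with equation 4.8 for $\tilde R$, where $n\le3000HU$. This gives $B_{2\eta}(m)\le e^{U^2}B_\eta(m)$ on the middle fifth.

If $|\operatorname{Im}z_g|>\eta$, passing from $\eta$ to $2\eta$ lowers $\min_y|z_g-iy|^2$ by at least $U^{-4}$. The term of this group in $B_\eta(m)$ is therefore at most $e^{-\sqrt M}B_\eta(m)$. The other terms are $A_g|\operatorname{Re}z_g|^{-m-1}$, and $|\operatorname{Re}z_g|$ takes at most $H$ values. Thus one group $g_0$ attains $B_\eta(m)$ on an interval of length $T/5H$.

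Rescale $s$ again, by a factor between $0.49$ and $2$, and multiply $\varphi$ by a constant, so that $|\operatorname{Re}z_{g_0}|=A_{g_0}=1$. In the middle half of the last interval, choose $\mathcal M$ as in lemma 5, with integer center and avoiding $\Gamma$ and all $K|\gamma_j|$.

On $\mathcal M$, the groups with $||\operatorname{Re}z_g|-1|>M^{-1/2}$ have terms at most $e^{-M^{1/3}}$. For the rest, $\operatorname{Im}z_g\in h_j\mathbb Z$ with $|\gamma_j|=b_j/|c_j|\le U_0-\frac12$. Let $\mathcal T$ be the union of these lattices, and let $\mu$ be $e^{|\lambda|}$ times the measure of $\tilde G$. Then $a_j=|c_j|-1$ and $\Theta(m,y)=\tilde G_m(iy)$. Equations 4.7 and 4.9 give property (i) of lemma 5.

Finally take $y=\operatorname{Im}z_{g_0}$. Among the remaining groups, those with $|\operatorname{Im}z_g-y|\le M^{-1/4}$ contain at most $H$ atoms in total. All other groups contribute at most $e^{-M^{1/4}}$ to $\tilde R_m(iy)$. Equation 4.8 with $n=H$ gives property (ii). This contradicts lemma 5. ∎

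Next we bound the omitted atoms. Let $S$ be the largest $A_g$ among the groups of $\nu_G$ with $|z_g|>\Gamma$, or zero if there are none.

**Lemma 7.** *Suppose that all $|c_j|\ge1$. For $M\le m\le2M$ and $m'\ge m$,*

$$|(\varphi-R-G)_{m'}(0)|\le e^{-2M}16^{m'-m}(\mathcal A(m)+S).$$

**Proof.** We treat separately the poles in each half-plane, with $t_j=h_j$, and the exponentials of each sign, with $t_j=|\gamma_j|$. Index the retained atoms by pairs $(j,k)$ with $k\ge1$.

For given $j,j'$, the numbers $|\log(kt_j/k't_{j'})|$ take at most one value below $M^{-3}$. Choose $\epsilon\in[M^{-6}3^{-H^2},M^{-6}]$ so that no such value lies in $(\epsilon,3\epsilon]$. Then $|\log(kt_j/k't_{j'})|\le\epsilon$ defines an equivalence relation on pairs. The classes of the indices $j$ under $(j,1)\sim(j',1)$ are called *bundles*.

Fix a bundle, let $t$ be one of its $t_j$, and let $b$ be its smallest $b_j$. For every $k\ge1$, let $u(k)$ be the largest modulus of the moments of order less than $H$ of its $k$th atoms, in the variable $z/(kt)$. If $u\le a$ at $H$ integers in $(U,2U]$, then for $k>2U$,

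$$u(k)\le Hk^{H^2}a\quad\text{(poles)},\qquad u(k)\le Hk^{H^2}e^{-b(k-2U)}a\quad\text{(exponentials)}.\tag{4.10}$$

For poles this is Lagrange interpolation, since $k^l$ times the $l$th moment is a polynomial of degree at most $l$ in $k$. For exponentials, each moment is a combination of $x_1^k,\dots,x_H^k$ with $e^{-b}=x_1>\dots>x_H>0$. By Cramer's rule, the interpolation coefficients are, up to sign, ratios $s_{\lambda'}(x)/s_\lambda(x)$ of Schur polynomials, where $\lambda'\supseteq\lambda$ and $|\lambda'|-|\lambda|\ge k-2U$. The bounds $s_\lambda(x)\ge x^\lambda$ and $s_{\lambda'}(x)\le k^{H^2}x^{\lambda'}$ prove equation 4.10.

Discard a prime $k\in(U,2U]$ if $(j,k)\sim(j',k')$ for some $j$ in the bundle and some $k'$ not divisible by $k$. The reduced fraction $k'/k$ is determined by $j'$, so at most $H$ primes are discarded, and at least $H$ remain.

For a remaining prime, the class consists of the $k$th atoms of our bundle and of $k'$th atoms of bundles with $t/K\le t'<t$ and $k'\ge2k>2U$. Lemma 1, applied inside each group that meets the class, bounds the moments of the class by $e^{H^4}\max A_g$. Equation 4.10 bounds the part due to the other bundles. By induction on $t$, we may therefore take

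$$a=e^{H^6}A_g\quad\text{for some group with }\ tK^{-H}\le|z_g|\le4Ut.$$

For poles, lemma 1 bounds the contribution of the $k$th atoms by $C^Hu(k)(kt/2)^{-m'-1}$. Here $k>1000U$, $kt\ge2$, and $A_g\le(4Ut)^{m+1}\mathcal A(m)$. The sum over $k$ is at most $e^{-3M}\mathcal A(m)$.

For exponentials, the contribution is at most $C^Hu(k)(2kt)^{m'}/m'!$. Since $t\le2b$,

$$\frac{(2kt)^{m'}}{m'!}\le\frac{(2kt)^m}{m!}16^{m'-m}e^{bk/4}.$$

The sum over $k>K$ is thus at most

$$e^{2H^6}16^{m'-m}\frac{A_g|z_g|^m}{m!}\sum_{k>K}k^{H^2}(2kK^H)^me^{-bk/2}\le e^{-3M}16^{m'-m}\frac{A_g|z_g|^me^{-|z_g|}}{m!}.$$

Here we used $bK\ge MH^2$ and $bK/4\ge|z_g|$. The last fraction is at most $\mathcal A(m)$ if $|z_g|\le\Gamma$, and at most $S$ otherwise. Sum over the bundles. ∎

We can now state the local approximation.

**Lemma 8.** *Suppose that all $|c_j|\ge1$, and let $0<r\le L^{-C_1}$ for a large absolute constant $C_1$. Let $P$ be the Taylor polynomial of degree $L$ of $\varphi-G$ at a point of $[-r,r]$, and put $\tilde\varphi=G+P$. Then for every real $\lambda$,*

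$$|\varphi(0)-\tilde\varphi(0)|\le\tfrac1{10}\sup_{|s|\le r^{10}}e^{-\lambda s}|\tilde\varphi(s)|.$$

**Proof.** By homogeneity, it suffices to bound the left side by $1/10$ when the supremum is at most $1$. Put $r'=r^{10}$, and choose an admissible $\Gamma\in[1/r',2/r']$. The function $\tilde\varphi$ has order $n=2L$.

Form clusters of its frequencies, including $0$, by linking those at distance at most $M^{-2}/(2r')$. Each cluster lies in $[-\Gamma,\Gamma]$ or in one group outside it. For a cluster containing $z_0$, choose $t=\pm r'/n$ with $(\lambda-z_0)t\le0$. The moments in the variable $e^{(z-z_0)t}$ are $e^{-z_0lt}\tilde\varphi(lt)$, of modulus at most $1$ for $l<n$. Apply lemma 1 in this variable with $A=20nM^2$, treating $P$ as a limit of exponential sums whose $L+1$ frequencies tend to $0$. Summing over clusters gives

$$S\le L^{CL},\qquad|(P+G_\Gamma)_m(0)|\le L^{CL}r^{-20M}\quad(m\le2M).$$

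Put $E=\varphi-G$ and $\mathcal B=\sup_{l\ge2M}16^{-l}|E_l(0)|$, which is finite. Let $m$ be given by lemma 6. Lemmas 6 and 7 yield $\mathcal A(m)\le2e^M(|(E+G_\Gamma)_m(0)|+S)$. All poles have modulus at least $1$, so lemma 7 and equation 4.7 give

$$\mathcal B\le e^{2M}\big(|(E+G_\Gamma)_m(0)|+S\big).$$

Up to a polynomial of degree less than $2M$, $E$ is bounded by $\mathcal B$ on the complex disc $|s|\le1/32$. Hence $|E-P|\le(Cr)^L\mathcal B$ on $|s|\le r$, and Cauchy's estimate gives

$$\mathcal B\le L^{CL}r^{-20M}+e^{2M}r^{-2M}(Cr)^L\mathcal B.$$

The last term can be absorbed. Therefore $|(E-P)(0)|\le L^{CL}r^{L-20M}\le1/10$. ∎

### 4.4 Construction of the Labels.

Let $1/\Delta$ be an integer of order $(W/\varepsilon)^{C_2}$, with $C_2$ a sufficiently large absolute constant. Divide $\mathbb R^d$ into grid cubes $Q$ of side $\Delta^2$, and these into cells of side $\Delta^5$. Let $x_Q$ be a corner of $Q$. Write

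$$f-t=\beta_0+\sum_j\beta_j\kappa(u_j),\qquad u_j(x)=w_j\cdot x+b_j,$$

where we may assume that all $w_j\ne0$.

Call $Q$ *regular* if $|u_j(x_Q)|>2\Delta|w_j|$ for all $j$. For regular $Q$, change signs so that all $u_j(x_Q)<0$. Let $U_0$ be the least integer in $[U,2U]$ at distance at least $2$ from all $|u_j(x_Q)|$. Put

$$G=\sum_{|u_j(x_Q)|>U_0}\beta_j\sum_{k=1}^Ke^{ku_j},\qquad\tilde f=G+P,$$

where $P$ is the Taylor polynomial of degree $L$ of $f-t-G$ at $x_Q$.

For $x\in Q$, we have $|u_j(x)|\ge\Delta|w_j|$, and $|u_j(x)|$ stays on the same side of $U_0$ at distance at least $1$. Apply lemma 8, with $r=\sqrt d\,\Delta$, on the line from $x$ through $x_Q$ traversed with speed $\Delta$. Terms that are constant on the line go into $\beta_0$. For all $\lambda\in\mathbb R^d$, we obtain

$$|f(x)-t-\tilde f(x)|\le\tfrac1{10}\sup_{|h|_\infty\le\Delta^4}e^{-\lambda\cdot h}|\tilde f(x+h)|.\tag{4.11}$$

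Let $\Lambda=\{kw_j:0\le k\le K,\ j\le H\}$ and $q=d/\Delta$. A cell with corner $z$ in a regular cube receives the label $\operatorname{sign}\tilde f(z)$ if, for some $\lambda\in\Lambda$,

$$\sum_{h\in\Delta^5\mathbb Z^d,\ |h|_\infty\le4\Delta^4}\Big(20\big(e^{-\lambda\cdot h}\tilde f(z+h)-\tilde f(z)\big)\Big)^{2q}<\tilde f(z)^{2q}.\tag{4.12}$$

All other cells are unlabelled. The sum has at most $2^{2q}$ terms. Put $n_0=3L$. Then $|\Lambda|\le n_0$, and on every line both $\tilde f$ and the difference in equation 4.12 have order $n_0$.

*Proof of (a).* On the grid, the difference in equation 4.12 is at most $|\tilde f(z)|/20$. Apply lemma 2(c) to one coordinate after another. For all $|h|_\infty\le2\Delta^4$, the difference is at most $(1+Cn_0^2\Delta)^d|\tilde f(z)|/20\le|\tilde f(z)|/10$. Equation 4.11 now shows that $f-t$ has the sign of $\tilde f(z)$ on the cell.

*Proof of (b).* Irregular cubes lie within $3\Delta$ of the hyperplanes $u_j=0$, so they fill at most a fraction $CH\sqrt d\,\Delta/\varepsilon$ of the box. The cubes that meet the box have at most twice its volume. It remains to show that a regular $Q$ is labelled outside a fraction $Cdn_0^5\sqrt\Delta$. By equation 4.11, $\tilde f\not\equiv0$.

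Put $\theta=\sqrt\Delta$. For $x\in Q$, call a vector $v$ *good* if $|v|_\infty\le\Delta^3$ and some $\lambda\in\Lambda$ satisfies

$$\Big|\frac d{ds}\log|\tilde f(x+sv)|-\lambda\cdot v\Big|\le\theta\qquad\text{for all }|s|\le n_0.$$

Fix $v$. By lemma 2(d), on almost every line in direction $v$ the points for which $v$ is not good have parameter measure at most $Cn_0^4/\theta$. Integrating over the faces of $Q$, they fill at most a fraction $Cdn_0^4\Delta/\theta$ of $Q$. By Markov's inequality, for $x$ outside a fraction $Cdn_0^5\theta$, all but a fraction $1/(10n_0)$ of the $v$ are good.

Fix such an $x$, and let $a=\nabla\log|\tilde f|(x)$. One $\lambda\in\Lambda$ satisfies $|(a-\lambda)\cdot v|\le\theta$ for at least a fraction $1/(2n_0)$ of the $v$. This forces $|a-\lambda|_\infty\Delta^3\le2n_0\theta$. Hence

$$F(h)=e^{-\lambda\cdot h}\tilde f(x+h)/\tilde f(x)-1$$

satisfies $|F(sv)|\le Cdn_0^2\theta$ for all good $v$ and $|s|\le n_0$.

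Let $|h|_\infty\le5\Delta^4$. By a union bound, there is a $v$ such that $v+h/k$ is good for all $1\le|k|\le n_0$. Since $h+kv=k(v+h/k)$, lemma 2(a) gives $|F(h)|\le Cdn_0^3\theta\le1/200$. So equation 4.12 holds for the cell of $x$.

*Proof of (c).* We use the theorem of Warren (1968), in the form that $s$ real polynomials of degree at most $k\ge1$ in $p$ variables have at most $(Csk)^p$ sign vectors (Goldberg & Jerrum, 1995). Regularity, the signs of the $u_j(x_Q)$, the number $U_0$, and the indices occurring in $G$ are decided by $CnHU$ polynomials of degree at most $2$ in the weights. Fix these data for all $n$ pairs.

Following Bartlett and Williamson (1996), adjoin the variables $e^{b_j}$ and $e^{\Delta^5w_{jk}}$, which makes $O(W)$ variables in all. Every exponential in equation 4.12 is evaluated at a grid point, so it is a Laurent monomial in these variables. The values of $P$ are rational, and their denominators are cleared by a monomial times the positive factor $\prod_j(1-e^{u_j(x_Q)})^{L+1}$. Thus the labels are decided by at most $n(n_0+1)$ polynomials of degree at most $\Delta^{-C}$. Multiplying the two counts gives $(nW/\varepsilon)^{CW}$. ∎

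## 5 Example

Let $d=1$ and $y_t=\phi'(y_{t-l})+\sigma Z_t$, and fit networks of a fixed width $H\ge2$. The difference quotients $(\phi(x+h)-\phi(x))/h$ converge uniformly to $\phi'$. But $\phi'$ has double poles, so it is not a network. As in Girosi and Poggio (1990), no best network exists.

The unique minimizer assumed by Sarishvili et al. (2006) is therefore not available. On any fixed compact set of weights, the fitted function stays a positive distance from the truth. For the unrestricted estimator, the first term in equation 3.1 is zero. With probability $1-O(1/N)$, its squared error is $O(N^{-1}\log^3N)$ and it selects the correct lag.

## 6 Conclusion

For noisy inputs, a sigmoid network with one hidden layer has the capacity suggested by its number of weights, up to a logarithm, however large the weights are. Unrestricted least squares therefore attains the optimal nonparametric exponents, and blocked networks attain the one-dimensional exponent in additive lag-dependent models.

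The absolute constant in theorem 1 is very large, and we have not tried to reduce it. The estimation results concern approximate global minimizers, not the convergence of a training algorithm. Whether the VC dimension on arbitrary real points is also nearly linear in $W$ is not settled here.
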